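\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\Bel}{\mathrm{Bel}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Le}{\mathcal{L}_e}
\newcommand{\CR}{\mathcal{C}^R}
\newcommand{\CU}{\mathcal{C}^U}
\newcommand{\M}[1]{[\![#1]\!]}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\dom}{\trianglerighteq}

\title{Revision and Update as Conditioning:\\
A Short Proof of the Friedman--Halpern Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Belief revision} and \emph{belief update} obey different postulates, yet Friedman and Halpern (1999) showed that both come from conditioning a prior plausibility measure on runs. Ranked priors on static runs represent AGM revision of a consistent belief set, in any compact propositional logic. Lexicographic priors represent Katsuno--Mendelzon update over finitely many propositions. In both cases observations are true and carry no further information. We give a short, self-contained proof of both directions of both results, for the same classes of systems. The original proof obtains its priors from the theory of default reasoning. We define each prior in one line and verify its properties directly.
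\end{abstract}

\section{Introduction}

An agent who makes a surprising observation may conclude that she was wrong, or that the world has moved on. The first response is \emph{belief revision}, axiomatized by Alchourr\'on, G\"ardenfors, and Makinson (1985). The second is \emph{belief update}, axiomatized by Katsuno and Mendelzon (1991). We use the usual abbreviations AGM and KM. Friedman and Halpern (1999), henceforth FH, proved that a single mechanism produces both: the agent has a prior on complete histories and conditions it on what she observes. Their main result has a revision half (their Theorems 5.2 and 5.3), for consistent initial beliefs in a compact logic, and an update half (their Theorem 6.2), for finitely many propositions. We reprove both.

Many related representations are known. Grove (1988) represents revision by systems of spheres, following Lewis (1973), and Falakh, Rudolph, and Sauerwald (2021) treat much more general logics. Berger, Lehmann, and Schlechta (1999) read beliefs off the endpoints of preferred histories, but their histories are ranked and not all of the KM postulates hold. Bonanno (2024) handles both kinds of change with selection functions. These results concern other structures than those of FH. Halpern (2003, Chapter 9) gives a textbook account of the revision half. For the update half we know of no proof other than the original.

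The original argument has ten lemmas. It also imports the KM representation theorem and several results on default reasoning (Friedman \& Halpern, 2001). We keep FH's sets of runs and their lexicographic order, and simplify the argument in three places.

First, for revision, FH turn the operator into a set of defaults, check the rules of system~P and rational monotonicity, obtain a plausibility measure, and then replace it by a ranked one. We write down a ranked measure at once. Its values are sets ordered by inclusion, so there is not even a transitivity argument.

Second, for update, a partial order on runs has to be lifted to sets of runs, although it has infinite descending chains. We say that $A$ is at least as plausible as $B$ when \emph{finitely many} elements of $A$ suffice to beat everything in $B-A$. The required properties then follow by taking minimal elements of a finite set.

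Third, the histories that fit a sequence of observations form a product set. The lexicographically minimal members of a product are those in which every step is minimal. This gives the agent's beliefs after any number of updates, and replaces three of FH's lemmas.

No representation theorem is assumed. We include a proof of the KM theorem, so that the only outside fact we use is Lindenbaum's lemma.

Sections~\ref{sec:frame}--\ref{sec:bcs} recall the definitions. Sections~\ref{sec:rev} and~\ref{sec:upd} state the results for revision and update, and Section~\ref{sec:conc} compares the two proofs. The proofs are in Appendix~\ref{sec:proofs}.

\section{The Framework}\label{sec:frame}

We recall only the part of FH's framework on which the theorems depend.

\subsection{Runs}

A \emph{run} assigns to each time $m=0,1,\dots$ an environment state and a local state of the agent. A \emph{point} is a run together with a time. A \emph{system} has a set $\R$ of runs and, at each point, a truth assignment and a plausibility measure as described next.

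\subsection{Plausibility Measures}

A \emph{plausibility measure} on a set $Z$ is a monotone map $\Pl$ from the subsets of $Z$ to a partially ordered set, whose least element is $\bot=\Pl(\emptyset)$ and whose greatest is $\Pl(Z)$. It is \emph{qualitative} if it has the following two properties.
\begin{description}
\item[A2] For pairwise disjoint $A,B,C$, the inequalities $\Pl(A\cup B)>\Pl(C)$ and $\Pl(A\cup C)>\Pl(B)$ imply $\Pl(A)>\Pl(B\cup C)$.
\item[A3] The union of two sets of plausibility $\bot$ has plausibility $\bot$.
\end{description}
It is \emph{ranked} if its values form a chain and $\Pl(A\cup B)=\max(\Pl(A),\Pl(B))$. Ranked measures are qualitative, because in a chain $\max(a,b)>c$ and $\max(a,c)>b$ force $a>\max(b,c)$.

\subsection{Belief and Conditioning}

In each local state the agent has a qualitative measure on the points at which she is in that state. She \emph{believes} $\xi$ if this whole set of points has plausibility $\bot$, or if its $\xi$-points are strictly more plausible than its $\neg\xi$-points. She \emph{conditions} on a prior $\Pl$ on $\R$ if each of her measures compares two sets of points exactly as $\Pl$ compares the sets of runs through them.

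\section{Review of Revision and Update}

Fix a propositional language $\Le$ over a set $\Phi_e$ of propositions. As in AGM, it has a consequence relation that extends classical logic, satisfies the deduction theorem, and is compact.\footnote{FH leave compactness implicit, but it cannot be dropped. Let $p_n$ be true only at $w_n$, let consequence be entailment over $w_1,w_2,\dots$, and give a nonempty set of static runs the supremum of the indices of its worlds as plausibility. The agent then believes every $\neg p_n$ but not $\false$, so her beliefs are not deductively closed and Theorem~\ref{thm:rev}(b) fails.}
Consistency, implication, and the closure operator $\Cl$ refer to this relation. A \emph{belief set} is a closed set of formulas, and a \emph{world} is a consistent truth assignment. We write $W$ for the set of worlds, and $\M{\phi}$ and $\M{K}$ for the worlds satisfying $\phi$ and $K$. By Lindenbaum's lemma, a belief set $K$ consists of exactly the formulas true throughout $\M{K}$.

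An \emph{AGM revision operator} $\circ$ satisfies the following at every belief set $K$.
\begin{description}\itemsep0pt
\item[R1] $K\circ\phi$ is a belief set.
\item[R2] $\phi\in K\circ\phi$.
\item[R3, R4] $K\circ\phi\subseteq\Cl(K\cup\{\phi\})$, with equality if $\neg\phi\notin K$.
\item[R5] $K\circ\phi$ is consistent exactly when $\phi$ is.
\item[R6] Equivalent formulas give the same revision.
\item[R7, R8] $K\circ(\phi\wedge\psi)\subseteq\Cl((K\circ\phi)\cup\{\psi\})$, with equality if $\neg\psi\notin K\circ\phi$.
\end{description}

For update, $\Phi_e$ is finite, so every set of worlds is defined by a formula. An operator $\diamond$ takes formulas $\mu$ and $\psi$ to a formula $\mu\diamond\psi$. Postulate \textbf{U4} says that $\diamond$ respects equivalence, and so is an operation on subsets of $W$. In these terms the other KM postulates read as follows.
\begin{description}\itemsep0pt
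\item[U1] $A\diamond X\subseteq X$.
\item[U2] If $A\subseteq X$, then $A\diamond X=A$.
\item[U3] $A\diamond X$ is empty exactly when $A$ or $X$ is.
\item[U5] $(A\diamond X)\cap Y\subseteq A\diamond(X\cap Y)$.
\item[U6] If $A\diamond X\subseteq Y$ and $A\diamond Y\subseteq X$, then $A\diamond X=A\diamond Y$.
\item[U7] $(\{w\}\diamond X)\cap(\{w\}\diamond Y)\subseteq\{w\}\diamond(X\cup Y)$.
\item[U8] $(A\cup B)\diamond X=(A\diamond X)\cup(B\diamond X)$.
\end{description}

\section{Belief Change Systems}\label{sec:bcs}

A \emph{belief change system} (BCS) is a system $\I$ that meets five conditions.
\begin{description}\itemsep0pt
\item[BCS1] Each environment state determines a world, which interprets $\Le$.
\item[BCS2] The local state at time $m$ is a sequence $\langle o_1,\dots,o_m\rangle$ of formulas of $\Le$, where $o_i$ is the observation made at time $i$.
\item[BCS3] An extra proposition $\mathit{learn}(\phi)$ holds just when the latest observation is $\phi$.
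\item[BCS4] The observation $o_m$ is true at time $m$.
\item[BCS5] The agent conditions on a prior $\Pl$.
\end{description}

Let $\sigma$ be a sequence of $m$ formulas. We write $\sigma\cdot\psi$ for $\sigma$ followed by $\psi$, and $\bigwedge\sigma$ for the conjunction of its entries, which is $\true$ if $m=0$. Let $\R_\sigma$ be the set of runs whose first $m$ observations are $\sigma$, and let $E_\xi\subseteq\R_\sigma$ consist of those where $\xi$ holds at time $m$. By BCS5, the agent's beliefs $\Bel(\I,\sigma)\subseteq\Le$ in state $\sigma$ are given by
\begin{equation}\label{eq:bel}
\xi\in\Bel(\I,\sigma)\iff \Pl(\R_\sigma)=\bot\ \text{ or }\ \Pl(E_\xi)>\Pl(E_{\neg\xi}).
\end{equation}
This includes FH's convention that $\Bel(\I,\sigma)=\Le$ if $\sigma$ never occurs.

The systems we build have the following form. Given a set $S$ of infinite sequences of worlds, the \emph{runs over $S$} are all the runs whose environment states form a sequence $w_0,w_1,\dots$ in $S$ and whose observations satisfy $w_i\in\M{o_i}$. Any qualitative prior on these runs yields a BCS: define $\mathit{learn}$ by BCS3, and in state $\sigma$ use the restriction of the prior to $\R_\sigma$, which is again qualitative.

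\section{Capturing Revision}\label{sec:rev}

Write $\R[\phi]$ for the set of runs where $\phi$ holds at time $0$, and $\R_\sigma[\phi]$ for $\R_\sigma\cap\R[\phi]$. The class $\CR$ consists of the BCSs with the following properties.
\begin{description}\itemsep0pt
\item[REV1] The world is constant along each run.
\item[REV2] The prior is ranked.
\item[REV3] $\Pl(\R[\phi])>\bot$ for every consistent $\phi$.
\item[REV4] $\Pl(\R_\sigma[\phi])\ge\Pl(\R_\sigma[\psi])$ iff $\Pl(\R[\phi\wedge\bigwedge\sigma])\ge\Pl(\R[\psi\wedge\bigwedge\sigma])$.
\end{description}

\begin{theorem}[FH, Theorems 5.2 and 5.3]\label{thm:rev}
Let the logic be compact, with $\Phi_e$ of any cardinality.
\begin{itemize}
\item[(a)] For every AGM revision operator $\circ$ and consistent belief set $K$, some $\I\in\CR$ has $\Bel(\I,\langle\rangle)=K$ and $\Bel(\I,\langle\phi\rangle)=K\circ\phi$ for all $\phi$.
\item[(b)] For every $\I\in\CR$, some AGM revision operator $\circ$ has $\Bel(\I,\langle\rangle)\circ\phi=\Bel(\I,\langle\phi\rangle)$ for all $\phi$.
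\end{itemize}
\end{theorem}

The work is in (a). We take the plausibility of a set $A$ of worlds to be the set of formulas $\psi$ such that revising by some consequence of $\psi$ leaves a world of $A$ possible. The proof is in Appendix~\ref{app:rev}.

FH's results on iterated revision follow. Call a map $b$ from finite sequences of formulas to belief sets an \emph{iterated revision} if it satisfies their postulates R1$'$--R9$'$. That is, for each $\sigma$, R1--R8 hold with $b(\sigma)$ for $K$ and $b(\sigma\cdot\phi)$ for $K\circ\phi$, and $b(\sigma\cdot\phi\cdot\psi)=b(\sigma\cdot(\phi\wedge\psi))$ whenever $\phi\wedge\psi$ is consistent. Say that $b$ and $\I$ \emph{agree} if $b(\sigma)=\Bel(\I,\sigma)$ whenever $\bigwedge\sigma$ is consistent.

\begin{corollary}[FH, results 5.4--5.7]\label{cor:iter}
In the same setting, every system in $\CR$ agrees with some iterated revision. Every iterated revision $b$ with $b(\langle\rangle)$ consistent agrees with some system in $\CR$.
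\end{corollary}

\section{Capturing Update}\label{sec:upd}

In this section $\Phi_e$ is finite. A \emph{distance function} $d$ maps $W\times W$ to a partially ordered set with least element $0$, and has $d(w,v)=0$ exactly when $w=v$. It defines the operation
\[
A\diamond_d X=\bigcup_{w\in A}\{v\in X:\text{no $u\in X$ has } d(w,u)<d(w,v)\}.
\]
A \emph{path} is a sequence of worlds. For paths $x$ and $y$ of the same finite or infinite length, put
\[
x\prec y\iff\text{for some $j$, $(x_0,\dots,x_j)=(y_0,\dots,y_j)$ and $d(x_j,x_{j+1})<d(x_j,y_{j+1})$.}
\]
Thus paths are compared where they first differ. This is a strict partial order: if $x\prec y\prec z$, the earlier of the two first differences shows that $x\prec z$.

For $X\subseteq W^{n+1}$, let $\R[X]$ be the set of runs whose first $n+1$ worlds form a path in $X$. Put $\R_\sigma[X]=\R_\sigma\cap\R[X]$ and $\R[x]=\R[\{x\}]$. If $\sigma=\langle o_1,\dots,o_m\rangle$ with $m\le n$, let
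\[
X_\sigma=\{x\in X: x_i\in\M{o_i}\text{ for }1\le i\le m\}.
\]
A \emph{box} is a product $\M{\phi_0}\times\dots\times\M{\phi_n}$. Singletons and the empty set are boxes. The class $\CU$ consists of the BCSs with the following properties, where paths or boxes that are compared have equal length.
\begin{description}\itemsep0pt
\item[UPD1] $\Phi_e$ is finite, and distinct environment states determine distinct worlds.
\item[UPD2] (i) For some distance function $d$ and all finite paths $x,y$, we have $\Pl(\R[x])>\Pl(\R[y])$ iff $x\prec y$. (ii) For boxes $X,Y$, we have $\Pl(\R[X])\ge\Pl(\R[Y])$ iff for each $y\in Y-X$ some $x\in X$ has $\Pl(\R[x])>\Pl(\R[y])$.
\item[UPD3] $\Pl(\R[X])>\bot$ for every nonempty box $X$.
\item[UPD4] For $\sigma$ of length $m$ and boxes $X,Y\subseteq W^{m+2}$, we have $\Pl(\R_\sigma[X])\ge\Pl(\R_\sigma[Y])$ iff $\Pl(\R[X_\sigma])\ge\Pl(\R[Y_\sigma])$.
\end{description}
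These are FH's conditions, with boxes for their sequences of formulas and paths for their sequences of environment states. The translation loses nothing, since by UPD1 and UPD3 each finite path is realized by exactly one sequence of environment states.\footnote{We correct two misprints. The inequality between distances in FH's Section 6 is printed in reverse; we follow their accompanying explanation and the proof of their Lemma A.10. Their UPD4 has $k$ for $m$ in one term. We also read their ``unique minimal element'' $0$ as a least element, as U2 requires.}

\begin{theorem}[FH, Theorem 6.2]\label{thm:upd}
Let $\Phi_e$ be finite. An operator $\diamond$ satisfies U1--U8 if and only if some $\I\in\CU$ has
\[
\Bel(\I,\sigma)\diamond\psi=\Bel(\I,\sigma\cdot\psi)
\]
for all finite sequences $\sigma$ and formulas $\psi$. Here $K\diamond\psi$ stands for $\Cl(\mu\diamond\psi)$, for every $\mu$ with $\Cl(\mu)=K$.
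\end{theorem}

We show that in any system of $\CU$ the worlds left possible by $o_1,\dots,o_m$ are $W\diamond_d\M{o_1}\diamond_d\cdots\diamond_d\M{o_m}$, evaluated from the left, and that every $d$ arises from some system. The proof is in Appendix~\ref{app:upd}.

\section{Conclusion}\label{sec:conc}

The table shows what takes the place of each part of the original proof.

\begin{center}
\begin{tabular}{|p{1.25in}|p{2.5in}|p{1.7in}|}
\hline
Step & FH & Here\\ \hline\hline
Revision operator to ranked prior & Lemmas A.1 and A.2; imported results that turn defaults into a measure and then make it ranked & One explicit definition (Lemma~\ref{lem:sphere})\\ \hline
Beliefs in $\CU$ & Lemmas A.6--A.8, comparing each path with the set of all its rivals & Minimal paths of a product (Lemma~\ref{lem:greedy})\\ \hline
Distance to prior & Imported lifting of orders and its qualitativeness; Lemma A.10, with separate arguments for each half of UPD2 and for UPD4 & Finite witnesses and one equivalence (Lemmas~\ref{lem:dom} and~\ref{lem:exist})\\ \hline
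\end{tabular}
\end{center}

The remaining steps are standard and are included to make the proof complete. Lemma~\ref{lem:dom} applies to every strict partial order, so it also supplies qualitative priors for other preferences among runs.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:rev}}\label{app:rev}

A \emph{ranking} is a map $p$ from formulas to a chain with least element $\bot$ such that equivalent formulas have equal values, $p(\phi\vee\psi)=\max(p(\phi),p(\psi))$, and $p(\phi)=\bot$ exactly when $\phi$ is inconsistent. Put
\[
B_p(\phi)=\{\xi: p(\phi\wedge\neg\xi)<p(\phi)\}
\]
for consistent $\phi$, and $B_p(\phi)=\Le$ otherwise. The first lemma is familiar from work on entrenchment and possibility (G\"ardenfors \& Makinson, 1988; Dubois \& Prade, 1991).

\begin{lemma}\label{lem:rank}
If $p$ is a ranking, then $K\circ\phi=B_p(\phi)$ satisfies R1--R8 at $K=B_p(\true)$, and also at $K=\Le$.
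\end{lemma}

\begin{proof}
For consistent $\phi$, the set $B_p(\phi)$ contains $\phi$ and omits $\false$. By the maximum rule it is closed under weakening and conjunction, so by compactness it is a belief set. This gives R1, R2, and R5, and R6 is clear.

R7 and R8 are trivial if $\neg\psi\in B_p(\phi)$. Otherwise $p(\phi\wedge\psi)=p(\phi)>\bot$, and
\[
\xi\in\Cl(B_p(\phi)\cup\{\psi\})
\iff(\psi\Rightarrow\xi)\in B_p(\phi)
\iff p(\phi\wedge\psi\wedge\neg\xi)<p(\phi)
\iff\xi\in B_p(\phi\wedge\psi).
\]
The case $\phi=\true$ gives R3 and R4 at $B_p(\true)$. At $\Le$ these two hold trivially.
\end{proof}

The next lemma is a form of Grove's (1988) theorem. It uses the known device of forming a sphere as a union of revisions by weaker formulas (compare Rott \& Pagnucco, 1999), and measures a set by the spheres that it meets, as Lewis (1973) does.

\begin{lemma}\label{lem:sphere}
Suppose that $\circ$ satisfies R1--R8 at $K$. There is a ranked measure $P$ on $W$ such that $p(\phi)=P(\M{\phi})$ is a ranking and $B_p(\phi)=K\circ\phi$ for all $\phi$.
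\end{lemma}

\begin{proof}
Let $f(\phi)=\M{K\circ\phi}$. By R2 and R5 this is a subset of $\M{\phi}$, nonempty if $\phi$ is consistent. By R6--R8,
\begin{equation}\label{eq:arrow}
\text{if $\phi$ implies $\chi$ and $f(\chi)$ meets $\M{\phi}$, then $f(\phi)=f(\chi)\cap\M{\phi}$.}
\end{equation}
It follows that
\begin{equation}\label{eq:or}
f(\chi\vee\chi')\text{ contains $f(\chi)$ or contains $f(\chi')$,}
\end{equation}
since either all three sets are empty, or $f(\chi\vee\chi')$ meets $\M{\chi}$ or $\M{\chi'}$. Define
\[
P(A)=\{\psi:\text{$A$ meets $f(\chi)$ for some $\chi$ implied by $\psi$}\},
\]
and order these values by inclusion. Clearly $P(\emptyset)=\emptyset$ and $P(A\cup A')=P(A)\cup P(A')$. Suppose that $\chi$ witnesses $\psi\in P(A)$ and $\chi'$ witnesses $\psi'\in P(A')$. By~(\ref{eq:or}), $\chi\vee\chi'$ witnesses $\psi'\in P(A)$ or $\psi\in P(A')$. So no two values are incomparable, and $P$ is ranked. Every consistent $\phi$ belongs to $P(\M{\phi})$, so $p$ is a ranking.

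We claim that, for consistent $\phi$ and $A\subseteq\M{\phi}$,
\[
P(A)=P(\M{\phi})\iff A\text{ meets }f(\phi).
\]
If the values are equal, then $\phi\in P(A)$. So $A$ meets $f(\chi)$ for some $\chi$ implied by $\phi$, and by~(\ref{eq:arrow}) it meets $f(\phi)$. Conversely, let $A$ meet $f(\phi)$, and let $\chi$ witness $\psi\in P(\M{\phi})$. The set $\M{\phi}$ meets both $f(\chi)$ and $f(\phi)$, so by~(\ref{eq:or}) it meets $f(\chi\vee\phi)$. Then $f(\phi)\subseteq f(\chi\vee\phi)$ by~(\ref{eq:arrow}), and $\chi\vee\phi$ witnesses $\psi\in P(A)$. This proves the claim.

With $A=\M{\phi\wedge\neg\xi}$, the claim says that $\xi\in B_p(\phi)$ iff $f(\phi)\subseteq\M{\xi}$, that is, iff $\xi\in K\circ\phi$. For inconsistent $\phi$, both sets are $\Le$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
In any $\I\in\CR$, the map $p(\phi)=\Pl(\R[\phi])$ is a ranking, by BCS1, REV2, and REV3. Let $\theta=\bigwedge\sigma$. By REV1, $E_\xi=\R_\sigma[\xi]$. So REV4 turns the condition in~(\ref{eq:bel}) into ``$p(\theta)=\bot$ or $p(\theta\wedge\xi)>p(\theta\wedge\neg\xi)$''; for the first alternative, compare $\false$ with $\true$. Since $p(\theta)=\max(p(\theta\wedge\xi),p(\theta\wedge\neg\xi))$, we get
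\begin{equation}\label{eq:revbel}
\Bel(\I,\sigma)=B_p\big(\textstyle\bigwedge\sigma\big).
\end{equation}

(a) Take the runs over the constant sequences of worlds. Give a set of runs the plausibility $P(A)$, where $A$ is the set of their worlds and $P$ comes from Lemma~\ref{lem:sphere}. This prior is ranked, so we have a BCS that satisfies REV1--REV3. REV4 holds because $\R_\sigma[\phi]$ and $\R[\phi\wedge\bigwedge\sigma]$ have the same worlds. By~(\ref{eq:revbel}), $\Bel(\I,\langle\phi\rangle)=K\circ\phi$ and $\Bel(\I,\langle\rangle)=K\circ\true$. As $K$ is consistent, $K\circ\true=K$ by R3 and R4.

(b) At $K=\Bel(\I,\langle\rangle)$, put $K\circ\phi=B_p(\phi)$, and apply~(\ref{eq:revbel}) and Lemma~\ref{lem:rank}. At every other belief set $K'$ use full meet revision. That is, apply Lemma~\ref{lem:rank} to the ranking with value $2$ on formulas consistent with $K'$, value $1$ on the other consistent formulas, and value $0$ on the rest.
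\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iter}]
We follow FH in using consistent suffixes. Given $\I\in\CR$ with ranking $p$, let $b(\sigma)=\Le$ if $\sigma$ ends in an inconsistent formula. Otherwise let $b(\sigma)=B_p(\bigwedge\tau)$, where $\tau$ is the longest suffix of $\sigma$ with consistent conjunction. Then $b$ agrees with $\I$ by~(\ref{eq:revbel}), and merging two jointly consistent final entries does not change $b$.

Fix $\sigma=\langle o_1,\dots,o_m\rangle$, and let $\theta_k=o_k\wedge\dots\wedge o_m$, with $\theta_{m+1}=\true$. For consistent $\phi$, take the least $k$ with $\phi\wedge\theta_k$ consistent, and put $q(\phi)=(-k,p(\phi\wedge\theta_k))$. Order these pairs lexicographically, and give inconsistent formulas a new least value. The index of a disjunction is the smaller of the two indices, and a disjunct of larger index contributes $\bot$ to the second coordinate. So $q$ is a ranking. For consistent $\phi$ we have $B_q(\phi)=B_p(\phi\wedge\theta_k)$, and hence $B_q(\phi)=b(\sigma\cdot\phi)$ for all $\phi$. Since $b(\sigma)$ is $B_q(\true)$ or $\Le$, Lemma~\ref{lem:rank} gives R1--R8 at $\sigma$. (To get an operator on all belief sets, as in FH's Theorem 5.4, extend as in the proof of (b).)

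Conversely, given $b$, apply the proof of Theorem~\ref{thm:rev}(a), which uses $\circ$ only at $K$, to $K=b(\langle\rangle)$ and $K\circ\phi=b(\langle\phi\rangle)$. Then $b$ and $\Bel(\I,\cdot)$ coincide on sequences of length at most one. Neither changes when a longer sequence $\sigma$ with consistent conjunction is replaced by $\langle\bigwedge\sigma\rangle$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upd}}\label{app:upd}

The first lemma, and the idea of reading the order off two-element sets, are due to Katsuno and Mendelzon (1991).

\begin{lemma}\label{lem:km}
An operator satisfies U1--U8 iff it acts on sets of worlds as $\diamond_d$ for some distance function $d$.
\end{lemma}

\begin{proof}
For $\diamond_d$, every postulate but U6 is immediate from the definition and the finiteness of $W$. Assume the hypotheses of U6, and let $w\in A$ and $v\in\{w\}\diamond_d X$. Then $v\in Y$. If $v\notin\{w\}\diamond_d Y$, some $u\in\{w\}\diamond_d Y\subseteq X$ has $d(w,u)<d(w,v)$, a contradiction. U6 follows by symmetry.

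Conversely, assume U1--U8. Fix $w$, let $f(X)=\{w\}\diamond X$, and write $u<_w v$ if $v\notin f(\{u,v\})$. This relation is irreflexive by U1 and U3. By U5 and U7, an element $v\in X$ lies in $f(X)$ iff it lies in $f(\{u,v\})$ for all $u\in X$. So $f(X)$ is the set of $<_w$-minimal elements of $X$. If $u<_w v<_w t$, then $f(\{u,v,t\})$ omits $v$ and $t$. By U6 it equals $f(\{u,t\})$, so $u<_w t$. Thus $<_w$ is a strict partial order, and by U2 its least element is $w$.

Put $d(w,w)=0$, and $d(w,v)=(w,v)$ for $v\ne w$. Make $0$ least, put $(w,u)<(w,v)$ when $u<_w v$, and make no other comparisons. Then $\diamond$ and $\diamond_d$ coincide when the first argument is a singleton, and hence always, by U3 and U8.
\end{proof}

Now let $\prec$ be any strict partial order on a set $Z$, and read $a\prec b$ as ``$a$ beats $b$''. For $A,B\subseteq Z$, define
\[
A\dom B\iff\text{there is a \emph{finite} $F\subseteq A$ such that each element of $B-A$ is beaten by one of $F$.}
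\]
We call $F$ a \emph{witness}. On finite sets this is the lifting that FH use. On infinite sets they use a different condition, which goes back to Lewis (see Halpern, 1997).

\begin{lemma}\label{lem:dom}
There is a qualitative measure on all subsets of $Z$ with $\Pl(A)\ge\Pl(B)$ iff $A\dom B$. Only the empty set has plausibility $\bot$.
\end{lemma}

\begin{proof}
If $A\supseteq B$, the empty witness shows that $A\dom B$. If $F$ witnesses $A\dom B$ and $G$ witnesses $B\dom C$, then $F\cup(G\cap A)$ witnesses $A\dom C$. Indeed, an element of $C-A$ either lies in $B-A$ or is beaten by some $g\in G$, and $g$ lies in $A$ or is itself beaten by an element of $F$. So $\dom$ is a preorder that extends $\supseteq$, and we let $\Pl(A)$ be the equivalence class of $A$. Since $\emptyset\dom B$ only for $B=\emptyset$, we get the last assertion and A3.

For pairwise disjoint $A,B,C$, we have
\begin{equation}\label{eq:a2}
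A\cup B\dom C\ \text{ and }\ A\cup C\dom B\quad\Longrightarrow\quad A\dom B\cup C.
\end{equation}
To see this, let $F$ be the union of the two witnesses. Every element of $B\cup C$ is beaten by an element of $F$, and hence by a minimal element of the finite set $F$. For the same reason, no minimal element of $F$ lies in $B\cup C$. So these minimal elements form a witness inside $A$.

For A2, it remains to show that strict premises give a strict conclusion. If also $B\cup C\dom A$, then~(\ref{eq:a2}) applied to the triple $\emptyset,A,B\cup C$ gives $\emptyset\dom A\cup B\cup C$. All three sets are then empty, so the premises were not strict.
\end{proof}

Apply the notation $\dom$ to the order on $W^{n+1}$ given by $d$. Then UPD2 for $d$ is equivalent to
\begin{equation}\label{eq:box}
\Pl(\R[X])\ge\Pl(\R[Y])\iff X\dom Y\qquad\text{for all boxes $X,Y$ of equal length.}
\end{equation}
Indeed, substituting (i) into (ii) gives~(\ref{eq:box}). Conversely, (\ref{eq:box}) for singletons gives (i), and then (ii) follows.

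\begin{lemma}\label{lem:greedy}
Let $\I\in\CU$ have distance function $d$, and let $\sigma=\langle o_1,\dots,o_m\rangle$. Then $\Bel(\I,\sigma)$ is the set of formulas true throughout $W\diamond_d\M{o_1}\diamond_d\cdots\diamond_d\M{o_m}$.
\end{lemma}

\begin{proof}
Let $O=W\times\M{o_1}\times\dots\times\M{o_m}$. By BCS4, $\R_\sigma=\R_\sigma[O]$. If $O$ is empty, both sets of formulas are $\Le$, so assume that it is not. For boxes $X,Y\subseteq O$, UPD4 applied to $X\times W$ and $Y\times W$, together with~(\ref{eq:box}), gives
\[
\Pl(\R_\sigma[X])\ge\Pl(\R_\sigma[Y])\iff X\dom Y.
\]
Taking $X=\emptyset$ and $Y=O$ shows that $\Pl(\R_\sigma)>\bot$.

Split $O$ into the box $X$ of paths that end in $\M{\xi}$ and the box $Y$ of the others. As $O$ is finite, $X\dom Y$ iff all minimal paths of $O$ lie in $X$, and in that case $Y\dom X$ fails. By~(\ref{eq:bel}), then, $\xi$ is believed iff it holds at the end of every minimal path of $O$.

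Finally, $x\in O$ is minimal iff $x_{j+1}\in\{x_j\}\diamond_d\M{o_{j+1}}$ for all $j<m$. For a path that beats $x$ takes a shorter step from some $x_j$ into $\M{o_{j+1}}$; and any such shorter step can be continued to a path in $O$ that beats $x$, because $O$ is a nonempty product. So the endpoints of the minimal paths form the set in the statement.
\end{proof}

\begin{lemma}\label{lem:exist}
Every distance function $d$ is the distance function of some $\I\in\CU$.
\end{lemma}

\begin{proof}
Take the runs over all infinite sequences of worlds. Order them by applying $\prec$ to these sequences, and take the prior given by Lemma~\ref{lem:dom}. This is a BCS that satisfies UPD1 and UPD3. For $X,Y\subseteq W^{n+1}$ and $\sigma$ of length at most $n$, we claim that
\[
\R_\sigma[X]\dom\R_\sigma[Y]\iff X_\sigma\dom Y_\sigma.
\]
Call the first $n+1$ worlds of a run its \emph{prefix}. The prefixes of runs in $\R_\sigma[X]$ are exactly the paths in $X_\sigma$. Those of runs in $\R_\sigma[Y]-\R_\sigma[X]$ are exactly the paths in $Y_\sigma-X_\sigma$. A run of the first kind and a run of the second have different prefixes, so they compare as their prefixes do. A witness on the left therefore gives one on the right by taking prefixes, and a witness on the right gives one on the left by choosing one run for each path.

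For empty $\sigma$ the claim gives~(\ref{eq:box}), and hence UPD2. By the claim and~(\ref{eq:box}), each side of UPD4 is equivalent to $X_\sigma\dom Y_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upd}]
If $\diamond$ satisfies U1--U8, it acts as some $\diamond_d$ by Lemma~\ref{lem:km}. Lemma~\ref{lem:exist} provides a system with distance function $d$, and Lemma~\ref{lem:greedy} gives the required equation.

Conversely, suppose that the equation holds in $\I\in\CU$, with distance function $d$. For every formula $\mu$ we have $W\diamond_d\M{\mu}=\M{\mu}$, so $\Bel(\I,\langle\mu\rangle)=\Cl(\mu)$ by Lemma~\ref{lem:greedy}. The equation at $\sigma=\langle\mu\rangle$ and the same lemma give
\[
\M{\mu\diamond\psi}=\M{\Bel(\I,\langle\mu,\psi\rangle)}=\M{\mu}\diamond_d\M{\psi}.
\]
By Lemma~\ref{lem:km}, $\diamond$ satisfies U1--U8.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin 2em\itemindent -2em\itemsep 2pt}
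\item Alchourr\'on, C. E., G\"ardenfors, P., \& Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. \emph{Journal of Symbolic Logic}, 50, 510--530.
\item Berger, S., Lehmann, D., \& Schlechta, K. (1999). Preferred history semantics for iterated updates. \emph{Journal of Logic and Computation}, 9. arXiv:cs/0202026.
\item Bonanno, G. (2024). A Kripke-Lewis semantics for belief update and belief revision. Manuscript, University of California, Davis.
\item Dubois, D., \& Prade, H. (1991). Epistemic entrenchment and possibilistic logic. \emph{Artificial Intelligence}, 50, 223--239.
\item Falakh, F. M., Rudolph, S., \& Sauerwald, K. (2021). AGM belief revision, semantically. arXiv:2112.13557.
\item Friedman, N., \& Halpern, J. Y. (1999). Modeling belief in dynamic systems, Part II: Revision and update. \emph{Journal of Artificial Intelligence Research}, 10, 117--167. arXiv:cs/9903016.
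\item Friedman, N., \& Halpern, J. Y. (2001). Plausibility measures and default reasoning. \emph{Journal of the ACM}, 48, 648--685. arXiv:cs/9808007.
\item G\"ardenfors, P., \& Makinson, D. (1988). Revisions of knowledge systems using epistemic entrenchment. In \emph{Proc. TARK '88}, pp. 83--95.
\item Grove, A. (1988). Two modellings for theory change. \emph{Journal of Philosophical Logic}, 17, 157--170.
\item Halpern, J. Y. (1997). Defining relative likelihood in partially-ordered preferential structures. \emph{Journal of Artificial Intelligence Research}, 7, 1--24. arXiv:cs/9707103.
\item Halpern, J. Y. (2003). \emph{Reasoning about Uncertainty}. MIT Press.
\item Katsuno, H., \& Mendelzon, A. O. (1991). On the difference between updating a knowledge base and revising it. In \emph{Proc. KR '91}, pp. 387--394.
\item Lewis, D. K. (1973). \emph{Counterfactuals}. Harvard University Press.
\item Rott, H., \& Pagnucco, M. (1999). Severe withdrawal (and recovery). \emph{Journal of Philosophical Logic}, 28, 501--547.
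\end{list}

\end{document}
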